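# The Price of a Private Whisker

Claude

*Autonomous unpublished manuscript*

## Abstract

The whiskers of the differentially private boxplot of Ramsay and Diaz-Rodriguez are known to be consistent. We determine how close any private whisker can come to the ordinary one. Fix the privacy budget $\epsilon$, and consider distributions whose quartiles lie in a known interval and whose density is bounded above, and bounded below near the quartiles and median. Up to logarithmic factors, the smallest possible worst-case ratio of private to non-private mean absolute error is

$$n^{\gamma_1(\epsilon)},\qquad \gamma_1(\epsilon)=\min_{0\le s\le1}\frac{s+e^{-s\epsilon}}{1+s}.$$

The lower bound also holds under $(\epsilon,1/n)$-differential privacy. For monotone tails we find a second exact exponent, which equals $1/2$ when $\epsilon\le1$. For monotone tails with no mass beyond the fence, the optimal ratio is $(1+o(1))\log(n)/\epsilon$. We also construct a private boxplot that attains the optimal exponent for both whiskers at once, with no first-order loss in the box.

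## 1 Introduction

A boxplot describes the centre of a sample with its box and the extremes with its whiskers. Ramsay and Diaz-Rodriguez (2024) introduced a differentially private version, `DPBoxplot`. They proved that its box has nearly optimal sample complexity and that its whiskers are consistent. In their simulations, its error was generally close to that of the non-private boxplot. This is expected for the box, since asymptotically normal statistics can typically be privatized without first-order loss (Smith, 2011). For the whiskers, they gave no rate.

A minimax rate cannot fill this gap. An arbitrarily small amount of mass can move a population whisker by a constant, so there is no uniform rate even without privacy. We therefore compare the private and ordinary whiskers at the same distribution.

**How close can a private whisker come to the ordinary one?**

We call the best worst-case ratio of their mean absolute errors the *price* of the whisker. Throughout, $\epsilon$ is fixed, $n\to\infty$, and the distributions satisfy the regularity assumptions in the abstract (Condition 1 below).

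- The price is $n^{\gamma_1(\epsilon)}$ up to logarithmic factors. It remains polynomial for monotone tails, and falls to $(1+o(1))\log(n)/\epsilon$ if, in addition, no mass lies beyond the fence (Theorem 1).
- For every sequence of private estimators, there is one fixed distribution at which it pays the exponent $\gamma_1(\epsilon)$ for infinitely many $n$ (Theorem 2).
- `DPBoxplot` misses the optimal exponent for every grid and every vanishing buffer. At $\epsilon=1$ its exponent is at least $0.955$, while the optimum is about $0.684$ (Theorem 3).

Since the budget appears in the exponent, dividing it between the two whiskers loses a power of $n$. This raises a second question.

**Can one private boxplot attain the optimal exponent for both whiskers?**

It can (Theorem 4), although our construction for two whiskers is not computationally efficient. For one whisker, our estimators run in $O(n\log n)$ time.

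Earlier lower bounds for the endpoint of a uniform distribution have order $1/(n\epsilon)$, which is a constant price at fixed $\epsilon$ (Barber and Duchi, 2014; Lalanne et al., 2023). Appendix B reviews this literature and credits the ideas used in our proofs.

## 2 Preliminaries

Let $\mathbf X=\{X_1,\dots,X_n\}$ be an independent sample from $\nu$, which has distribution function $F$ and density $f$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics and $N(t)$ for the number of data points that are at most $t$. Let $\xi_q$ be the population quantile and $\hat\xi_q=X_{(\lceil qn\rceil)}$ the sample quantile.

The *fences* are

$$\ell_1=\tfrac52\xi_{1/4}-\tfrac32\xi_{3/4},\qquad u_1=\tfrac52\xi_{3/4}-\tfrac32\xi_{1/4}.$$

As in Ramsay and Diaz-Rodriguez (2024), the *whiskers* are $\ell=\ell_1\vee\min(\nu)$ and $u=u_1\wedge\max(\nu)$, where $\min(\nu)$ and $\max(\nu)$ are the endpoints of the support. The outlier proportions are $F(\ell_1)$ and $1-F(u_1)$. Hats denote sample versions, so $\hat\ell=\hat\ell_1\vee X_{(1)}$. Tildes denote private versions.

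### 2.1 Differential privacy

The distance between two datasets of size $n$ is the number of replacements needed to turn one into the other. Datasets at distance one are adjacent. An estimator $T$ is $(\epsilon,\delta)$-differentially private if

$$\Pr(T(\mathbf x)\in A)\le e^\epsilon\Pr(T(\mathbf y)\in A)+\delta$$

for all adjacent $\mathbf x,\mathbf y$ and all Borel sets $A$. When $\delta=0$, we say that $T$ is $\epsilon$-private. We use sequential composition and the Laplace mechanism (Dwork et al., 2006).

### 2.2 Private quantiles

`DPBoxplot` computes its box, and hence a fence $\tilde\ell_1$, using `JointExp` (Gillenwater et al., 2021). It estimates the minimum using `unbounded` (Durfee, 2023), in the following form. Given an upper bound $b$, a grid parameter $\beta_n>1$ and a budget $\epsilon$, let $t_i=b+1-\beta_n^i$. Let $N_i$ count the observations strictly below $t_i$. The output $\tilde\psi$ is the first $t_i$ with

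$$V_i\ge V_0+\epsilon N_i/2,$$

where $V_0,V_1,\dots$ are independent standard exponential variables.

`DPBoxplot` gives this step the budget $3\epsilon/16$. Given a buffer $\lambda_n>0$, its lower whisker is $\tilde\psi$ if $\tilde\psi>\tilde\ell_1+\lambda_n|\tilde\ell_1|$, and is $\tilde\ell_1$ otherwise.

## 3 A private boxplot with the optimal exponent

We normalize the known interval containing the quartiles to $[0,1]$, and work on the larger interval $J=[-6,7]$. For $\kappa\in\{1,1/2\}$, define

$$\gamma_\kappa(\epsilon)=\min_{0\le s\le1}\frac{s+\kappa e^{-s\epsilon}}{1+s}.\tag{1}$$

This function takes values in $(0,1)$, and is nonincreasing and 1-Lipschitz in $\epsilon$. Attaining it requires mechanisms that avoid the usual factor of two in the budget. We use two.

**One order statistic.** Given a rank $k$, a budget $\epsilon$ and $\alpha\in[1,2]$, put

$$h(t)=\frac{\epsilon(N(t)-k)}{\alpha},\qquad m=-6+\int_J\frac{dt}{1+e^{2h(t)}},\qquad \sigma=\int_J\frac{dt}{2\cosh h(t)}.$$

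The mechanism `Student`$(\mathbf x,k,\epsilon,\alpha)$ returns $m+\sigma Z$ clipped to $J$, where $Z$ has density proportional to $(1+z^2)^{-(\alpha+1)/2}$. After sorting, each integral is a sum of at most $n+1$ terms.

**Both extremes.** Let $k$ be an integer and let $\mathbf x$ be a dataset in $J$. For $c\in J$, let $\rho_0\le\dots\le\rho_{n-1}$ be the distances from $c$ to the data points, and put

$$\omega(c,\mathbf x)=e^{-\epsilon k}\vee\max_j\rho_je^{-\epsilon(j-k)_+}.$$

The *mesh* is the smallest integer power of two that is at least $\omega(c,\mathbf x)$. Let $[c]_{\mathbf x}$ be $c$ rounded down to a multiple of the mesh, and define

$$\tau(\mathbf x)=\big([x_{(k)}]_{\mathbf x},\ [x_{(n+1-k)}]_{\mathbf x}\big).$$

The range $V$ of $\tau$ is finite. For $v\in V$, let $d_v(\mathbf x)$ be the distance from $\mathbf x$ to $\tau^{-1}(v)$. This is measurable, since $\tau^{-1}(v)$ is described by finitely many linear inequalities. The mechanism `Pair`$(\mathbf x,k,\epsilon)$ returns $v$ with probability proportional to

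$$w_v=\exp\{-\zeta d_v-(\epsilon-\zeta)(d_v-d_0)_+\},\qquad \zeta=(\log n)^{-1/3},\quad d_0=(\log n)^{2/3}.$$

The shallow initial slope keeps the normalizing constant nearly unchanged between adjacent datasets.

**Algorithm 1.** The inputs are $\mathbf X$, $\epsilon$ and $\kappa$. Put $\epsilon_0=\epsilon/\log n$.

1. Run `Student`$(\mathbf X,\lceil qn\rceil,\epsilon_0,2)$ for $q=1/4,1/2,3/4$. Clip the results to $[-1,2]$ and sort them. This gives the box $\tilde\xi_q$ and fences $\tilde\ell_1\le\tilde u_1$ in $J$.
2. Release the number of observations beyond each fence, with Laplace noise of scale $1/\epsilon_0$.
3. Clip the data to $[\tilde\ell_1,\tilde u_1]$, giving $\mathbf X^c$. With $k=\lceil(1-\gamma_\kappa(\epsilon'))\log(n)/\epsilon'\rceil$, do one of the following.
   - *One whisker:* take $\epsilon'=\epsilon-5\epsilon_0$ and let $\tilde\ell$ be `Student`$(\mathbf X^c,k,\epsilon',1)$.
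   - *Both whiskers:* take $\epsilon'=\epsilon-5\epsilon_0-2\zeta$ and let $(\tilde\ell,\tilde u)$ be `Pair`$(\mathbf X^c,k,\epsilon')$.

## 4 Theoretical results

Fix $\epsilon>0$, $K\ge2$, $0<L\le1$ and $0<r\le1/10$. Implied constants may depend on these, and all statements are for sufficiently large $n$. Proofs are in Appendix A.

**Condition 1.** The quartiles of $\nu$ lie in $[0,1]$. Its density satisfies $f\le K$ everywhere, and $f\ge L$ within distance $r$ of each of $\xi_{1/4},\xi_{1/2},\xi_{3/4}$.

This is the condition under which `DPBoxplot` was shown to be consistent, with the upper bound on $f$ imposed on the whole line. We consider three nested classes.

- $\mathcal C$ contains all distributions satisfying Condition 1.
- $\mathcal M$ contains those in $\mathcal C$ whose density is nondecreasing on $(-\infty,\xi_{1/4}]$.
- $\mathcal M_0$ contains those in $\mathcal M$ with no mass below the fence, that is, with $F(\ell)=0$.

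Let $R_n(\nu)=\mathbb E_\nu|\hat\ell-\ell|$. The price over a class $\mathcal F$ is

$$\mathcal P_n(\mathcal F)=\inf_T\sup_{\nu\in\mathcal F}\frac{\mathbb E_\nu|T-\ell|}{R_n(\nu)},$$

where $T$ ranges over the $(\epsilon,\delta)$-differentially private estimators. A ratio with infinite denominator is taken to be zero.

**Theorem 1.** *Let $0\le\delta\le1/n$. Then*

$$\text{(i)}\quad \frac{n^{\gamma_1(\epsilon)}}{\sqrt{\log n}}\lesssim\mathcal P_n(\mathcal C)\lesssim n^{\gamma_1(\epsilon)}\log n,$$

$$\text{(ii)}\quad \frac{n^{\gamma_{1/2}(\epsilon)}}{\sqrt{\log n}}\lesssim\mathcal P_n(\mathcal M)\lesssim n^{\gamma_{1/2}(\epsilon)}\log n,$$

$$\text{(iii)}\quad \mathcal P_n(\mathcal M_0)=(1+o(1))\frac{\log n}{\epsilon}.$$

*If $\epsilon\le1$, then $\mathcal P_n(\mathcal M)\asymp\sqrt n$. All the upper bounds are attained with $\delta=0$.*

The exponent comes from a trade-off between two errors. The sample minimum finds a distant component as soon as one observation falls in it, so it misses a component of mass $\log(n)/n$ with probability at most $1/n$. A private estimator that rarely reports an absent component needs order $\log n$ observations to report a present one. The probability of receiving too few is polynomially larger than $1/n$. In part (ii), the mass beyond the fence plays the role of the distant component, even though the density is unimodal.

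Both exponents have a phase transition. The derivative of the fraction in (1) has the sign of the increasing function $1-\kappa e^{-s\epsilon}(1+\epsilon+s\epsilon)$. Hence $\gamma_1(\epsilon)=(1+e^{-\epsilon})/2$ exactly when $e^\epsilon\le1+2\epsilon$, that is, when $\epsilon\le1.256\ldots$ Likewise, $\gamma_{1/2}(\epsilon)=1/2$ exactly when $\epsilon\le1$.

Consistency concerns a fixed distribution, whereas the worst case in Theorem 1 may change with $n$. Fixing the distribution does not remove the polynomial loss.

**Theorem 2.** *Let $T_n$ be $(\epsilon,1/n)$-differentially private for each $n$. There is a distribution $\nu\in\mathcal C$, supported in $[0,1]$, such that for infinitely many $n$,*

$$\mathbb E_\nu|T_n-\ell|\ge\frac{n^{\gamma_1(\epsilon)}}{\log n}R_n(\nu).$$

We next compare the existing algorithms with the optimum.

**Theorem 3.** *Fix input bounds $a\le0$ and $b\ge1$, and take any sequences $\beta_n>1$ and $\lambda_n\to0$. The worst-case error ratio over $\mathcal C$ is $\gtrsim n^{\gamma_1(\epsilon/2)}/\sqrt{\log n}$ for the minimum estimator $\tilde\psi$ of Section 2.2 with budget $\epsilon$. It is $\gtrsim n^{\gamma_1(3\epsilon/32)}/\sqrt{\log n}$ for the lower whisker of* `DPBoxplot`.

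The table gives the exponents, to two decimals, at the budgets simulated by Ramsay and Diaz-Rodriguez (2024).

| $\epsilon$ | 0.5 | 1 | 5 | 10 |
|---|---|---|---|---|
| Lower bound for `DPBoxplot` on $\mathcal C$ | 0.98 | 0.96 | 0.81 | 0.70 |
| Optimum on $\mathcal C$ | 0.80 | 0.68 | 0.38 | 0.27 |
| Optimum on $\mathcal M$ | 0.50 | 0.50 | 0.31 | 0.22 |

Theorem 1 allows the entire budget to be spent on one whisker. Our last result shows that releasing the rest of the boxplot does not change the exponent.

**Theorem 4.** *Algorithm 1 with both whiskers is $\epsilon$-private. The following hold uniformly over $\nu\in\mathcal C$.*

1. *For $q=1/4,1/2,3/4$, we have $\mathbb E|\tilde\xi_q-\xi_q|\le(1+o(1))\,\mathbb E|\hat\xi_q-\xi_q|$.*
2. *The counts divided by $n$ estimate the outlier proportions with mean absolute error $O(n^{-1/2})$.*
3. *With $\kappa=1$, each whisker has mean absolute error at most $n^{\gamma_1(\epsilon)+o(1)}$ times that of its sample version. With $\kappa=1/2$, the factor is $n^{\gamma_{1/2}(\epsilon)+o(1)}$ on each side where the density is monotone beyond the quartile.*

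## 5 Discussion

Under Condition 1, privacy has no first-order cost for the box, but has an unavoidable polynomial cost for the whiskers. This is compatible with good simulation results on standard distributions, since our examples place a mass of order $\log(n)/n$ away from the bulk of the data.

Our results are asymptotic and concern mean absolute error. We have not closed the logarithmic gaps in Theorem 1(i) and (ii), except on $\mathcal M$ with $\epsilon\le1$. We also leave open whether Theorem 4 can be attained in polynomial time. Running `Student` once for each whisker, with half the budget each, is efficient and gives the exponent $\gamma_\kappa(\epsilon/2)$.

## Appendix A: Technical proofs

Write $\gamma=\gamma_\kappa(\epsilon)$ and let $s$ attain the minimum in (1). Rearranging (1) gives

$$\gamma=\min_{0\le t\le1}\{t(1-\gamma)+\kappa e^{-t\epsilon}\}=s(1-\gamma)+\kappa e^{-s\epsilon}.\tag{2}$$

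Under Condition 1, Hoeffding's inequality gives

$$\Pr(|\hat\xi_q-\xi_q|>t)\le2e^{-2nL^2t^2},\qquad 0<t\le r,\quad q=\tfrac14,\tfrac12,\tfrac34.\tag{3}$$

We begin with the non-private error.

**Lemma 5.** *The following hold uniformly over $\nu\in\mathcal C$.*

*(a) We have $R_n\ge\int_\ell^\infty(1-F)^n$ and $R_n\gtrsim1/n$. If $F(\ell)>0$, then $R_n\gtrsim n^{-1/2}$. Also, $\mathbb E|\hat\xi_q-\xi_q|\gtrsim n^{-1/2}$ for $q=1/4,1/2,3/4$.*

*(b) If $\nu\in\mathcal M_0$ and $\phi:\{0,1,\dots\}\to[0,1]$, then*

$$\mathbb E\int_\ell^7\phi(N(t))\,dt\le R_n\sum_j\phi(j)+7\Big(e^{-n/32}+\sup_{j\ge n/8}\phi(j)\Big).$$

*Proof.* (a) The integral bound follows from $|\hat\ell-\ell|\ge(X_{(1)}-\ell)_+$. If $F(\ell)=0$, then $F(\ell+t)\le Kt$, so the integral is at least $1/(K(n+1))$.

If $F(\ell)>0$, then $\ell=\ell_1$. The variables $F(\hat\xi_{1/4})$ and $F(\hat\xi_{3/4})$ are uniform order statistics. Their joint law does not depend on $\nu$ and has a nondegenerate normal limit after standardization. So, with probability $\gtrsim1$,

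$$F(\hat\xi_{1/4})>\tfrac14+n^{-1/2}\quad\text{and}\quad F(\hat\xi_{3/4})<\tfrac34.$$

On this event, $\hat\ell\ge\hat\ell_1\ge\ell+1/(K\sqrt n)$. The same argument applies to a single quantile.

(b) Here $\ell=\min(\nu)$, and $f$ is positive and nondecreasing on $(\ell,\xi_{1/4})$. Put $g(p)=1/f(F^{-1}(p))$ for $0<p<1/4$, and $g(p)=0$ for $p\ge1/4$. Then $g$ is nonincreasing, and

$$\int_\ell^{\xi_{1/4}}\Pr(N(t)=j)\,dt=\frac{\mathbb E\,g(B_j)}{n+1},\qquad B_j\sim\mathrm{Beta}(j+1,n-j+1).$$

The $B_j$ increase stochastically with $j$. Each integral is therefore at most the one for $j=0$, which is at most $R_n$ by (a). For $t\ge\xi_{1/4}$, Hoeffding's inequality gives $\Pr(N(t)<n/8)\le e^{-n/32}$. ∎

The polynomial lower bounds all follow from the next inequality.

**Lemma 6.** *Let $A$ be an event whose indicator is $(\epsilon,1/n)$-differentially private. Let $\nu,\mu$ be any distributions and let $p=\kappa\log(n)/n$. If $\Pr_\nu(A)\le n^{\gamma-1}/2$, then*

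$$\Pr\nolimits_{(1-p)\nu+p\mu}(A^c)\gtrsim\frac{n^{\gamma-\kappa}}{\sqrt{\log n}}.$$

*If $\kappa=1/2$ and $\epsilon\le1$, the right side can be replaced by $1$.*

*Proof.* Let $\pi_j$ be the probability of $A$ when $j$ observations come from $\mu$ and the others from $\nu$. Put

$$\bar\delta=\frac1{n(e^\epsilon-1)},\qquad a_j=\pi_j+\bar\delta,\qquad b_j=1-\pi_j+\bar\delta.$$

Replace one observation and apply privacy to $A$ and to $A^c$. This gives

$$a_{j+1}\le e^\epsilon a_j,\qquad b_{j+1}\ge e^{-\epsilon}b_j.\tag{4}$$

Moreover, $a_j+b_j\ge1$ and $a_0\le n^{\gamma-1}\le1/2$.

Let $i\ge1$ be the first index with $a_i>1/2$, with $i=\infty$ if there is none. For $j<i$, we have $b_j\ge1/2$. For $j\ge i$, (4) gives $e^{\epsilon i}\ge n^{1-\gamma}/2$ and $b_j\ge e^{-\epsilon(j-i+1)}/2$. In both cases,

$$b_j\ge\tfrac14e^{-\epsilon}\big(1\wedge n^{1-\gamma}e^{-\epsilon j}\big).\tag{5}$$

The probability to be bounded is $\mathbb E\,b_B-\bar\delta$, where $B\sim\mathrm{Bin}(n,p)$. Take $j=\lfloor\kappa e^{-s\epsilon}\log n\rfloor$. Since $j=O(\log n)$, Stirling's formula gives

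$$\Pr(B=j)=(1+o(1))\,e^{-np}\frac{(np)^j}{j!}\gtrsim\frac{n^{-\kappa+\kappa(1+s\epsilon)e^{-s\epsilon}}}{\sqrt{\log n}}.$$

Let $g=1-\gamma-\kappa\epsilon e^{-s\epsilon}$. This is the derivative at $s$ of the function minimized in (2). Thus $s=0$ if $g>0$, and $s=1$ if $g<0$. By (5), $b_j\gtrsim1\wedge n^g=n^{sg}$. Multiplying the two bounds and using (2),

$$\mathbb E\,b_B\gtrsim\frac{n^{-\kappa+\kappa e^{-s\epsilon}+s(1-\gamma)}}{\sqrt{\log n}}=\frac{n^{\gamma-\kappa}}{\sqrt{\log n}}.$$

The term $\bar\delta$ has smaller order because $\gamma>0$.

If $\kappa=1/2$ and $\epsilon\le1$, then $\gamma=1/2$. Now (5) gives $b_j\gtrsim1$ for all $j\le np$, and $\Pr(B\le np)\to1/2$. ∎

**Proof of the lower bounds in Theorem 1.** Let $\nu_0$ be uniform on $[1/2,1]$. Call $\nu$ a *perturbation* if it has density at most $2$ and equals $(1-p)\nu_0+p\mu$, where $p\le1/100$ and $\mu$ is supported in $(-\infty,1/2]$. Its quartiles, median and lower fence are given by

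$$\xi_q=1-\frac{1-q}{2(1-p)},\qquad \ell_1=1-\frac{3}{4(1-p)}\in[0.24,\,0.25].$$

Hence every perturbation belongs to $\mathcal C$. If $\min(\nu)\ge1/3$, then $\ell=\min(\nu)$, and $\hat\ell=X_{(1)}$ unless $\hat\ell_1>1/3$. In that case, (3) gives

$$R_n(\nu)\le\int_\ell^1(1-F)^n+O(e^{-cn})\tag{6}$$

for a constant $c>0$. In particular, $R_n(\nu_0)\le1/n$.

For (i), let $\nu_1$ be the perturbation with $p=\log(n)/n$ and $\mu$ uniform on $[3/8,\,3/8+p/2]$. By (6),

$$R_n(\nu_1)\le\frac1{2n}+(1-p)^n+O(e^{-cn})\le\frac2n.\tag{7}$$

For (ii), take instead $p=\log(n)/(2n)$ and $\mu$ uniform on $[1/2-n,\,1/2]$. Then $\nu_1\in\mathcal M$, its whisker is its fence, and $F(\ell)\ge p(1-1/n)$. Using (3) and the fact that the support has length $O(n)$,

$$R_n(\nu_1)\le\mathbb E|\hat\ell_1-\ell_1|+(1-F(\ell))^n\lesssim n^{-1/2}.$$

In both cases, $R_n(\nu_1)\lesssim n^{-\kappa}$. The whisker of $\nu_0$ is $1/2$, and that of $\nu_1$ is at most $3/8$. Let $A=\{T<7/16\}$. The mean error of $T$ is at least $\Pr_{\nu_0}(A)/16$ under $\nu_0$, and at least $\Pr_{\nu_1}(A^c)/16$ under $\nu_1$.

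If $\Pr_{\nu_0}(A)>n^{\gamma-1}/2$, the ratio at $\nu_0$ is $\gtrsim n^\gamma$. Otherwise, Lemma 6 makes the ratio at $\nu_1$ at least a constant times $n^\gamma/\sqrt{\log n}$. The logarithm is absent when $\kappa=1/2$ and $\epsilon\le1$.

For (iii), fix $t\in(0,1/2)$. Take $p=(1-2t)\log(n)/(n\epsilon)$ and $\mu$ uniform on $[3/8,1/2]$. Then $\nu_0,\nu_1\in\mathcal M_0$, and (6) gives $R_n(\nu_1)\le(1+o(1))/(8np)$.

Suppose that the ratio at $\nu_0$ is at most $\log(n)/\epsilon$, and let $A=\{T<1/2-t/8\}$. Markov's inequality gives $\Pr_{\nu_0}(A)=O_t(\log(n)/n)$. By (4), $\pi_j=O_t(n^{-t}\log n)$ for all $j\le(1-t)\log(n)/\epsilon$. A $\mathrm{Bin}(n,p)$ variable lies in this range with probability tending to one, so $\Pr_{\nu_1}(A)\to0$.

The mean error under $\nu_1$ is therefore at least $(1-o(1))(1-t)/8$. The ratio is at least $(1-o(1))(1-t)(1-2t)\log(n)/\epsilon$. Let $t\downarrow0$. ∎

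**Proof of Theorem 2.** Take $\kappa=1$. We may clip $T_n$ to $[0,1]$, since this cannot increase the errors considered. We construct perturbations $\nu^{(j)}$ whose densities are positive and constant just to the right of their minima $\theta_j$. Start with $\nu^{(0)}=\nu_0$ and $\Delta_0=1/200$.

If $\nu^{(j)}$ satisfies the conclusion, stop. Otherwise, (6) gives $R_n(\nu^{(j)})=O_j(1/n)$, so the mean error of $T_n$ at $\nu^{(j)}$ is $O_j(n^{\gamma-1}/\log n)$. Thus, for all large $n$,

$$\Pr\nolimits_{\nu^{(j)}}(T_n<\theta_j-\Delta_j/2)\le n^{\gamma-1}/2.$$

For a large $n_j$ with $p_j=\log(n_j)/n_j\le\Delta_j$, put

$$\theta_{j+1}=\theta_j-\Delta_j,\qquad \nu^{(j+1)}=(1-p_j)\nu^{(j)}+p_j\,\mathrm{Unif}[\theta_{j+1},\theta_{j+1}+p_j/2].$$

As in (7), $R_{n_j}(\nu^{(j+1)})\le2/n_j$. By Lemma 6, the mean error of $T_{n_j}$ at $\nu^{(j+1)}$ is $\gtrsim\Delta_jn_j^{\gamma-1}/\sqrt{\log n_j}$. Choose $n_j$ so large that this error is at least $6n_j^{\gamma-1}/\log n_j+4/n_j$. Then set $\Delta_{j+1}=n_j^{-2}\le\Delta_j/2$.

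We have $\sum_jp_j\le\sum_j\Delta_j\le1/100$, and the added components have disjoint supports. So every $\nu^{(j)}$ is a perturbation with minimum at least $0.49$. If the construction never stops, the same is true of the total variation limit $\nu$.

The total variation distance between $\nu$ and $\nu^{(j+1)}$ is at most $2n_j^{-2}$, and so is the distance between their whiskers. All losses lie in $[0,1]$. Passing to $\nu$ therefore changes each mean error at sample size $n_j$ by at most $2/n_j+2/n_j^2\le4/n_j$. Hence the ratio at $\nu$ is at least $n_j^\gamma/\log n_j$ for every $j$. ∎

**Proof of Theorem 3.** We first show that the indicator of $A=\{\tilde\psi<7/16\}$ is $\epsilon/2$-private. Conditioning on the uniform variable $e^{-V_0}$ gives

$$\Pr\nolimits_{\mathbf x}(A)=\int_0^1G_{\mathbf x}(w)\,dw,\qquad G_{\mathbf x}(w)=\prod_{i:\,t_i\ge7/16}\big(1-we^{-\epsilon N_i/2}\big).$$

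On $[0,1]$, the function $G_{\mathbf x}$ is nonnegative and convex, with $G_{\mathbf x}(0)=1$. Put $c=e^{-\epsilon/2}$. If $\mathbf y$ is adjacent to $\mathbf x$, then $G_{\mathbf y}(w)\le G_{\mathbf x}(cw)$. A change of variables gives $\Pr_{\mathbf y}(A)\le\Pr_{\mathbf x}(A)/c$. Convexity gives $1-G_{\mathbf x}(cw)\ge c(1-G_{\mathbf x}(w))$, so $\Pr_{\mathbf y}(A^c)\ge c\Pr_{\mathbf x}(A^c)$.

The lower bound in Theorem 1(i) used only the privacy of this indicator. It therefore applies with $\epsilon/2$ in place of $\epsilon$.

Inside `DPBoxplot`, the indicator is $3\epsilon/32$-private. We use the following case of Theorem 2 of Ramsay and Diaz-Rodriguez (2024). Under Condition 1, for fixed $t\in(0,r]$ and all large $n$, the three `JointExp` quantiles are within $t$ of their targets with probability at least $1-1/n$.

Under $\nu_0$ and $\nu_1$, it follows that $\tilde\ell_1+\lambda_n|\tilde\ell_1|<7/16$ with probability at least $1-1/n$. On that event, $\tilde\ell<7/16$ if and only if $\tilde\psi<7/16$. The exceptional probability is $o(n^{\gamma_1(3\epsilon/32)-1}/\sqrt{\log n})$, so the same argument applies. ∎

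We now turn to the two mechanisms.

**Lemma 7.** *The output $Y$ of* `Student`$(\mathbf x,k,\epsilon,\alpha)$ *is $\epsilon$-private for every $\epsilon>0$. For $v\in J$, put*

$$I(v)=\int_{-6}^v(1\wedge e^{h})+\int_v^7(1\wedge e^{-h}).$$

*Then $|m-v|\le I(v)$ and $\sigma\le\int_Je^{-|h|}\le I(v)$. Moreover, $\mathbb E|Y-v|\le2I(v)$ if $\alpha=2$, and $\mathbb E|Y-v|\le(1+\log(13n))I(v)+1/n$ if $\alpha=1$.*

*Proof.* Write $z=m+\mathrm i\sigma$ and $H(x)=1/(1-\mathrm ie^x)$. Then

$$z=-6+\int_JH(h(t))\,dt,\qquad |H'(x)|=\operatorname{Im}H(x)=\frac1{2\cosh x}.$$

Interpolate linearly, over unit time, between the functions $h$ of two adjacent datasets. A dot denotes the derivative along this path. Since $|\dot h|\le\epsilon/\alpha$, we have $|\dot\sigma|\le|\dot z|\le\epsilon\sigma/\alpha$.

Up to a constant depending only on $\alpha$, the density of $m+\sigma Z$ at $y$ is

$$\sigma^{(\alpha-1)/2}P^{(\alpha+1)/2},\qquad P=\operatorname{Im}\frac1{y-z}=\frac{\sigma}{|y-z|^2}.$$

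Also, $|\dot P|\le|\dot z|/|y-z|^2\le\epsilon P/\alpha$. The log-density thus changes by at most

$$\Big(\frac{\alpha-1}2+\frac{\alpha+1}2\Big)\frac\epsilon\alpha=\epsilon.$$

Clipping preserves privacy.

The bound on $\sigma$ is immediate, and that on $m$ follows from

$$m-v=\int_v^7\frac{1}{1+e^{2h}}-\int_{-6}^v\frac{e^{2h}}{1+e^{2h}}.$$

Finally, $|Y-v|\le|m-v|+(13\wedge\sigma|Z|)$. For $\alpha=2$, we have $\mathbb E|Z|=1$. For $\alpha=1$, integrating $\Pr(\sigma|Z|>t)\le1\wedge(\sigma/t)$ gives $\mathbb E(13\wedge\sigma|Z|)\le1/n+\sigma\log(13n)$. ∎

For a dataset $\mathbf x$ in $J$, a budget $\epsilon'$ and a rank $k$, define

$$\eta=e^{-\epsilon'k},\qquad \phi(j)=e^{-\epsilon'(j-k)_+},\qquad D(\mathbf x)=\eta+\int_{x_{(1)}}^7\phi(N(t))\,dt.$$

When $\alpha=1$ and the budget is $\epsilon'$, we have $I(x_{(1)})\le13D(\mathbf x)$. So Lemma 7 gives

$$\mathbb E|Y-x_{(1)}|\lesssim D(\mathbf x)\log n+1/n.\tag{8}$$

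The next lemma nearly matches this bound at both extremes at once.

**Lemma 8.** *Let $\epsilon'\in[\epsilon/2,\epsilon]$ and $k\asymp\log n$. The output $(Y_1,Y_2)$ of* `Pair`$(\mathbf x,k,\epsilon')$ *is $(\epsilon'+2\zeta)$-private. Uniformly over datasets in $J$,*

$$\mathbb E|Y_1-x_{(1)}|\le n^{o(1)}D(\mathbf x),\qquad \mathbb E|Y_2-x_{(n)}|\le n^{o(1)}D(1-\mathbf x).$$

*Proof. Step 1: counting outputs.* We claim that

$$\sum_{v\in V}\phi(d_v(\mathbf x))\lesssim\log^7n.\tag{9}$$

All outputs are bounded, and every mesh is a power of two in $[\eta,16]$. Hence there are $O(\log n)$ meshes, and $|V|\lesssim\eta^{-2}$. The outputs with $d_v>3k$ therefore contribute $O(1)$.

Now let $\mathbf y$ be at distance $d\le3k$ from $\mathbf x$. Put $c=y_{(k)}$ and $c'=y_{(n+1-k)}$, so that

$$c\le x_{(4k)}\le x_{(n+1-4k)}\le c'.\tag{10}$$

Let $\Delta$ be the distance from $c$ to the nearest point of $\mathbf x$. By (10), that point can be taken among the $4k$ smallest. Let $j$ count the points of $\mathbf y$ in $(c-\Delta,c+\Delta)$. Define $\Delta'$ and $j'$ in the same way for $c'$. The two open intervals contain no point of $\mathbf x$, and are disjoint by (10). Hence $j+j'\le d$.

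For $c$ and $\mathbf y$ we have $\rho_j\ge\Delta$, so $\omega(c,\mathbf y)\ge\Delta\phi(j)$. Thus $[c]_{\mathbf y}$ lies within $1+1/\phi(j)$ mesh widths of one of the $4k$ smallest points of $\mathbf x$. Given $j$, it has $O(\log^2(n)/\phi(j))$ possible values. The same holds for $c'$ and $j'$.

Since $(j-k)_++(j'-k)_+\le(d-k)_+$, we have $\phi(j)\phi(j')\ge\phi(d)$. Each triple $(d,j,j')$ therefore accounts for $O(\log^4(n)/\phi(d))$ outputs. There are $O(\log^3n)$ triples, which proves (9).

*Step 2: privacy.* Let $W=\sum_vw_v$. Taking $v=\tau(\mathbf x)$ shows that $W\ge1$. Between adjacent datasets, each $d_v$ changes by at most one. So each weight changes by a factor of at most $e^{\epsilon'}$, and by at most $e^\zeta$ if $d_v\le d_0-1$.

If $d_v>d_0-1$, then $w_v\le e^{-\zeta(d_0-1)}\phi(d_v)$, because $d_0\le k$. By (9), adjacent datasets satisfy

$$W(\mathbf y)\le e^\zeta W(\mathbf x)+O\big(e^{-(\log n)^{1/3}}\log^7n\big)\le e^{2\zeta}W(\mathbf x).$$

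Hence $w_v/W$ changes by a factor of at most $e^{\epsilon'+2\zeta}$.

*Step 3: accuracy.* Write $D=D(\mathbf x)$. Since $N(t)\le i-1$ for $t<x_{(i)}$,

$$x_{(i)}-x_{(1)}\le D/\phi(i-1).\tag{11}$$

Let $\mathbf y$ be at distance $d<k$ from $\mathbf x$, and put $c=y_{(k)}$. Then $x_{(1)}\le c\le x_{(k+d)}$, so $c-x_{(1)}\le De^{\epsilon'd}$.

We next bound $\omega(c,\mathbf y)$. If $j+1+d\le n$, at least $j+1$ of the $j+1+d$ smallest points of $\mathbf x$ remain in $\mathbf y$. By (11), they lie in $[x_{(1)},\,x_{(1)}+De^{\epsilon'd}/\phi(j)]$, as does $c$. Thus $\rho_j\phi(j)\le De^{\epsilon'd}$. For the other indices, $j\ge2k$, so $\rho_j\phi(j)\le13\eta\le13D$.

Hence $\omega(c,\mathbf y)\lesssim De^{\epsilon'd}$. Rounding moves $c$ by at most $2\omega(c,\mathbf y)$. It follows that every $v=(v_1,v_2)\in V$ satisfies

$$|v_1-x_{(1)}|\lesssim De^{\epsilon'(d_v\wedge k)}.$$

For $d_v\ge k$, this holds because the outputs are bounded and $De^{\epsilon'k}\ge1$.

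The probability of $v$ is at most $w_v\le e^{\epsilon'(d_0-d_v)}$. By (9),

$$\mathbb E|Y_1-x_{(1)}|\lesssim De^{\epsilon'd_0}\sum_v\phi(d_v)\le n^{o(1)}D.$$

The argument for $Y_2$ is symmetric. ∎

**Proof of Theorem 4 and of the upper bounds in Theorem 1.** Both versions of Algorithm 1 are $\epsilon$-private by Lemmas 7 and 8 and sequential composition.

*The box and the counts.* Let $\Omega$ be the event that all three sample quantiles are within $r$ of their targets. By (3), $\Pr(\Omega^c)$ is exponentially small. On $\Omega$, apply Lemma 7 with $v=\hat\xi_q$, for which

$$I(v)=\int_Je^{-\epsilon_0|N(t)-\lceil qn\rceil|/2}\,dt.$$

For every $j$, the substitution $p=F(t)$ gives

$$\int_{\xi_q-r}^{\xi_q+r}\Pr(N(t)=j)\,dt\le\frac1L\int_0^1\binom njp^j(1-p)^{n-j}\,dp=\frac1{L(n+1)}.$$

This range contributes $O(1/(n\epsilon_0))$ to the expectation of the integral. Outside it, $|F(t)-q|\ge Lr$, and Hoeffding's inequality bounds the contribution by $O(e^{-cn/\log n})$.

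On $\Omega$, clipping and sorting do not increase the largest deviation from the sample quantiles. Therefore

$$\mathbb E\Big[\mathbf 1_\Omega\max_q|\tilde\xi_q-\hat\xi_q|\Big]\lesssim\frac{\log n}n.\tag{12}$$

The private quantiles are bounded, so (12) and Lemma 5(a) prove Theorem 4(1).

By (3) and (12), $\mathbb E|\tilde\ell_1-\ell_1|\lesssim n^{-1/2}$. The mean error of the lower outlier proportion is at most

$$\mathbb E\sup_t|N(t)/n-F(t)|+K\,\mathbb E|\tilde\ell_1-\ell_1|+\frac1{n\epsilon_0}\lesssim n^{-1/2},$$

by the Dvoretzky–Kiefer–Wolfowitz inequality. The upper proportion is treated in the same way. This proves Theorem 4(2).

*The whiskers.* Assume either that $\kappa=1$ and $\nu\in\mathcal C$, or that $\kappa=1/2$ and $\nu\in\mathcal M$. Put $\gamma'=\gamma_\kappa(\epsilon')$, which is at least $\gamma_\kappa(\epsilon)>0$. We have

$$X^c_{(1)}=\tilde u_1\wedge(\tilde\ell_1\vee X_{(1)}),\qquad \hat\ell=\hat u_1\wedge(\hat\ell_1\vee X_{(1)}).$$

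So (12) and Lemma 5(a) give

$$\mathbb E|X^c_{(1)}-\ell|\le R_n+O(\log(n)/n)\lesssim n^{\gamma'}R_n.\tag{13}$$

Clipping does not decrease $N(t)$ for $t\ge X^c_{(1)}$. Hence, with $N$ counting the original sample,

$$D(\mathbf X^c)\le\eta+|X^c_{(1)}-\ell|+\int_\ell^7\phi(N(t))\,dt.$$

We claim that

$$\mathbb E\,D(\mathbf X^c)\lesssim n^{\gamma'}R_n.\tag{14}$$

The first term satisfies $\eta\le n^{\gamma'-1}\lesssim n^{\gamma'}R_n$, and the second is covered by (13).

For the third, let $s$ attain (1) at $\epsilon'$, and put $p=F(t)$ and $w=e^{-np}\vee n^{-\kappa}$. Since $\phi(j)\le e^{s\epsilon'(k-j)}$, the binomial moment generating function gives

$$\mathbb E\,\phi(N(t))\lesssim n^{s(1-\gamma')}e^{-np(1-e^{-s\epsilon'})}\le n^{s(1-\gamma')}w^{1-e^{-s\epsilon'}}\le n^{s(1-\gamma')+\kappa e^{-s\epsilon'}}w=n^{\gamma'}w.$$

The last equality is (2). Also, $(1-p)e^p\ge1-p^2$ implies $e^{-np}-(1-p)^n\le np^2e^{-np}\le1/n$. Integrating and using Lemma 5(a),

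$$\mathbb E\int_\ell^7\phi(N(t))\,dt\lesssim n^{\gamma'}(R_n+n^{-\kappa}).$$

If $\kappa=1$ or $F(\ell)>0$, then $n^{-\kappa}\lesssim R_n$ by Lemma 5(a), and (14) follows. In the remaining case, $\nu\in\mathcal M_0$. Since $\sum_j\phi(j)\lesssim\log n$, Lemma 5(b) bounds the expected integral by $O(R_n\log n)$, and (14) follows again.

For one whisker, (8), (13) and (14) give

$$\mathbb E|\tilde\ell-\ell|\lesssim n^{\gamma'}R_n\log n,\qquad \gamma'\le\gamma_\kappa(\epsilon)+5\epsilon/\log n.$$

This proves the upper bounds in Theorem 1(i) and (ii).

For both whiskers, use Lemma 8 in place of (8), with $\gamma'=\gamma_\kappa(\epsilon)+o(1)$. The argument for the upper whisker follows by the reflection $x\mapsto1-x$. Reflection changes the ranks of the sample quartiles by at most one, which does not affect Lemma 5. This proves Theorem 4(3).

*The sharp constant.* Let $T$ be `Student`$(\mathbf X,k,\epsilon,\alpha)$ with

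$$\alpha=1+(\log n)^{-1/2},\qquad k=\alpha\log(n)/\epsilon.$$

Let $\nu\in\mathcal M_0$. Then $e^{h(t)}=1/n$ for $t<\ell$. Apply Lemma 5(b) to $e^{-\epsilon(j-k)_+/\alpha}$, whose sum is $k+O(1)$, and to $e^{-\epsilon|j-k|/\alpha}$, whose sum is $O(1)$. With Lemma 7 and $R_n\gtrsim1/n$, this gives

$$\mathbb E|m-\ell|\le(k+O(1))R_n,\qquad \mathbb E\,\sigma\lesssim R_n.$$

Direct integration gives $\mathbb E|Z|\lesssim1/(\alpha-1)=\sqrt{\log n}$. Therefore

$$\mathbb E|T-\ell|\le\Big(\frac{\log n}\epsilon+O(\sqrt{\log n})\Big)R_n,$$

which proves Theorem 1(iii). On $\mathcal M\setminus\mathcal M_0$, the same estimator has error at most $13\lesssim\sqrt n\,R_n$. Hence $\mathcal P_n(\mathcal M)\lesssim\sqrt n$, which completes the proof. ∎

## Appendix B: Differentially private extremes

Barber and Duchi (2014) and Lalanne et al. (2023) give minimax lower bounds for the endpoint of a uniform distribution. Durfee (2023) designed `unbounded` for extreme quantiles, and Ramsay and Diaz-Rodriguez (2024) studied its consistency. General mechanisms for monotone statistics also apply to the minimum (Fang et al., 2022; Brown et al., 2026). Their guarantees compare the output with the statistic on a subset of the data. We know of no earlier determination of the optimal mean error relative to the whisker, or the minimum, of the full sample.

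Lemma 6 is a constrained risk inequality in the sense of Brown and Low (1996). Cai et al. (2025) prove a private inequality of this kind and derive the cost of adaptation in density estimation. Applying privacy to both an event and its complement, as in (4), is the basis of optimal partition selection (Desfontaines et al., 2022). Our exponents come from combining that recursion with the large deviations of the number of tail observations.

Cauchy and Student noise with a data-dependent scale are due to Nissim et al. (2007) and Bun and Steinke (2019). Hladík and Tětek (2024) removed a factor of two from the admissible smoothing parameter in that framework. The complex parametrization of the Cauchy family is classical (McCullagh, 1996), and the estimate on $P$ in Lemma 7 is Harnack's inequality. What we add is the integral formula for $(m,\sigma)$, which controls location and scale together.

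`Pair` is an exponential mechanism (McSherry and Talwar, 2007) whose score is a function of the inverse sensitivity of $\tau$ (Asi and Duchi, 2020). The rounding rule and the counting bound (9) are what allow both whiskers to use almost the entire budget.
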